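\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Shr}{\operatorname{Shr}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Sour}{\mathcal S}
\newcommand{\Poly}{\mathcal P}
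\newcommand{\Cells}{\mathcal C}
\newcommand{\Lines}{\mathcal L}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\title{Random-less Reductions Between Access Structures\\ Require Distribution Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Aggarwal (2026) showed that long secrets can be shared using a class of
sources that has no deterministic extractor. Randomness that suffices for one
access structure therefore cannot, in general, be transferred to another by
extraction. Aggarwal, Chung, Obremski, and Ribeiro (TCC 2022) transfer it by
bundling old shares into new ones according to a \emph{distribution design}.
Their work leaves open whether a transfer is ever possible without a design.

We prove that it is not. For every fixed access structure $\Gamma$ we
construct classes of sources on $O(b)$-bit keys that support perfect sharing
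of $b$-bit secrets for $\Gamma$, with the following property. If no design
turns $\Gamma$ into a fixed access structure $\Gamma'$, then for all large $b$
every scheme that shares a single bit for $\Gamma'$ has reconstruction error
or privacy error at least a positive constant, depending only on $\Gamma$ and
$\Gamma'$, on some source in the class. This holds even if privacy is required
only against parity tests. The same classes rule out one-bit encryption, and
hence extraction, with vanishing error. In particular, the two-out-of-$n$ and
$r$-out-of-$r$ hierarchies are both strict, two-out-of-four and
three-out-of-three are incomparable, and no finite list of access structures
is complete for secret sharing.
\end{abstract}

\section{Introduction}
A dealer who has uniform random bits can share a secret according to any
access structure~\cite{Sha79,Bla79,ISN87}. Suppose instead that the dealer has
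one sample, the \emph{key}, from an unknown member of a known class of
distributions. If a deterministic function turns every member of the class
into enough nearly uniform bits, then all access structures remain available.
If the class consists of all sources of high min-entropy, then even
two-out-of-two sharing is impossible~\cite{DOPS04}. This paper is about what
lies between these extremes.

\paragraph{Sharing does not imply extraction.}
For encryption of long messages there is nothing in between. Bosley and
Dodis~\cite{BD07} proved that a class of $d$-bit keys that can encrypt
sufficiently more than $\log d$ bits is extractable, and they asked about
secret sharing. Aggarwal~\cite{Agg26} recently gave a class of $(b+2)$-bit keys
that supports perfect two-out-of-two sharing of $b$-bit secrets, and on which
every one-bit extractor has error at least $1/6$. He gave similar classes for
two-out-of-$n$ and $r$-out-of-$r$ sharing.

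Had sharing implied extraction, all fixed access structures would have needed
essentially the same kind of randomness. The counterexample removes this route
from one structure to another, and makes the following question the basic one.
\begin{quote}
\emph{If a class of sources suffices for one access structure, for which other
access structures must it suffice?}
\end{quote}

\paragraph{Random-less reductions.}
Say that a class \emph{supports} $\Gamma$ for $b$-bit secrets if it admits a
perfectly correct and perfectly private scheme for $\Gamma$ with such secrets.
Say that $\Gamma$ \emph{implies} $\Gamma'$ if every class that supports
$\Gamma$ also supports $\Gamma'$, for the same secret length. Aggarwal, Chung,
Obremski, and Ribeiro~\cite{ACOR22} began the study of such \emph{random-less
reductions}. Their reductions hand each new party a fixed set of old shares,
so that authorized coalitions collect authorized sets of old shares and
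unauthorized coalitions collect unauthorized ones. Such an assignment is a
\emph{distribution design}, and we write $\Gamma\to\Gamma'$ if one exists.

A general reduction has much more freedom. It may run the old scheme on many
messages with the same key, use one share as a pad for another, or compute an
arbitrary function of the key. So the absence of a design does not by itself
separate two structures. Already the first case, whether two-out-of-two implies
two-out-of-three, is not decided by~\cite{ACOR22,Agg26}.

\subsection{Our results}
We show that $\Gamma$ implies $\Gamma'$ if and only if $\Gamma\to\Gamma'$. The
negative direction holds against a very weak notion of scheme. An
\emph{$\varepsilon$-weak scheme} shares one bit. On every source in the class,
no parity of the bits held by an unauthorized set has advantage more than
$\varepsilon$, and the shares of an authorized set for the two secrets coincide
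with probability at most $2\varepsilon$. Every scheme with privacy error and
reconstruction error at most $\varepsilon$ gives an $\varepsilon$-weak scheme,
even if reconstruction is allowed to use the key. Section~\ref{sec:model} has
the definitions. Throughout, no single party of an access structure is
authorized.

\begin{theorem}[Main result]\label{thm:main}
For every access structure $\Gamma$ there are source classes $\Sour_b$,
$b\ge2$, on keys of $O_\Gamma(b)$ bits, such that $\Sour_b$ supports $\Gamma$
for $b$-bit secrets and the following hold.
\begin{enumerate}
\item If $\Gamma\to\Gamma'$, then $\Sour_b$ supports $\Gamma'$ for $b$-bit
secrets.
\item For every other access structure $\Gamma'$ there are $\varepsilon_0>0$
and $b_0$, depending only on $\Gamma$ and $\Gamma'$, such that for $b\ge b_0$
the class $\Sour_b$ has no $\varepsilon_0$-weak scheme for $\Gamma'$.
\item There are $\varepsilon_1>0$ and $b_1$, depending only on $\Gamma$, such
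that for $b\ge b_1$ the class $\Sour_b$ admits neither encryption of one bit
nor extraction of one bit with error at most $\varepsilon_1$.
\end{enumerate}
The scheme for $\Gamma$ has $O_\Gamma(b)$-bit shares and uses $O_\Gamma(1)$
comparisons and operations in $\F_{2^b}$.
\end{theorem}

Thus one family of classes has exactly the abilities that designs force it to
have. Shortening the secret to one bit and allowing a small constant error
creates no new reduction. Neither does settling for privacy against
polynomial-size circuits, since the distinguisher is a parity. Item~3 extends
the qualitative conclusion of~\cite{Agg26} to all access structures, and
strengthens it from extraction to one-bit encryption.

\paragraph{Thresholds and finite families.}
Questions about randomness now become finite questions about sets.

\begin{corollary}\label{cor:thresholds}
Let $2\le t\le n$ and $r\ge2$.
\begin{enumerate}
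\item $t$-out-of-$n$ implies $r$-out-of-$r$ if and only if $r\le t$.
\item $t$-out-of-$n$ implies two-out-of-$r$ if and only if $r\le\binom n{t-1}$.
\item $r$-out-of-$r$ implies $t$-out-of-$n$ if and only if $r\ge\binom n{t-1}$.
\end{enumerate}
Each non-implication holds in the sense of Theorem~\ref{thm:main}(2).
\end{corollary}

So each additional party makes two-out-of-$n$ sharing, and also $r$-out-of-$r$
sharing, strictly more demanding. Neither of two-out-of-four and
three-out-of-three implies the other. Having several schemes at once does not
help either.

\begin{corollary}\label{cor:families}
For all access structures $\Gamma_1,\dots,\Gamma_h$ there are classes
$\Sour_b$ on $O(b)$-bit keys that support every $\Gamma_i$ for $b$-bit secrets
and have the following property. If $\Gamma'$ is an access structure and
$\Gamma_i\to\Gamma'$ holds for no $i$, then for some $\varepsilon_0>0$ and all
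large $b$ the class $\Sour_b$ has no $\varepsilon_0$-weak scheme for $\Gamma'$.
This applies to $r$-out-of-$r$ sharing whenever every $\Gamma_i$ has fewer than
$r$ parties.
\end{corollary}

In all these statements the access structures are fixed and $b$ grows. The
constants in the key length are large, and we do not estimate $\varepsilon_0$
or $\varepsilon_1$. Unlike the sources of~\cite{Agg26}, ours need not be flat
or have nearly full entropy.

\subsection{Technical overview}
We sketch why two-out-of-two does not imply two-out-of-three.

\paragraph{Keys as tables.}
We regard a key $k$ as a table whose entry $k(m)$ is the pair of shares of the
message $m$. Our class consists of all distributions on tables under which the
distribution of each share is the same for every $m$. An arbitrary table has
exponentially many bits, so we allow only tables that are affine in $m$ on each
of a bounded number of intervals. These have $O(b)$ bits, and affine tables can
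still be cut and spliced at any messages we choose.

\paragraph{From three keys to linear identities.}
The gadget of~\cite{Agg26} has a central key $C$, under which both shares vary
with the message, and keys $L$ and $R$, which replace one of the two shares by
a constant dummy. Exchanging $C$ for the pair $L,R$ preserves privacy. We use
this exchange to learn about an arbitrary new scheme. For a new party whose
share of the bit $\beta$ is $\sigma(\beta,k)$, consider the difference of unit
vectors
\[
 \mu(k)=\e_{\sigma(0,k)}-\e_{\sigma(1,k)}.
\]
Privacy says that $\mu$ has mean nearly zero on every source. If
$\mu(C)\ne\mu(L)+\mu(R)$ for many gadgets, we can choose between $C$ and $L,R$
so as to bias this mean. Hence $\mu(C)=\mu(L)+\mu(R)$ almost always. Splicing
gives further exchanges, which force $\mu$ to be additive over intervals of
messages.

\paragraph{Only four entries matter.}
A difference of two unit vectors is too short to be a sum of five independently
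varying terms. We deduce that $\mu$ essentially depends on at most four entries
of the table. The gadget then lets us write the contribution of each entry as a
function of the first share plus a function of the second share. It also shows
that the contributions cancel when the same pair is substituted for all four
entries.

\paragraph{From identities to a design.}
Our reconstruction map is chosen so that a few bits about each share reveal
almost nothing about the message. This lets us move the identities from valid
tables to a finite grid of independent random shares, where they all hold
exactly. The canonical Ramsey theorem now gives a subgrid on which each new
party follows at most one old share: its vector $\mu$ vanishes precisely when
that share is equal in two particular entries. Of three new parties, some two
together follow at most one old share. When that share is constant, their
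shares for the two secrets coincide, which contradicts correctness. For general
structures each new party follows a set of old shares, and these sets form a
design.

\subsection{Related work}
Dodis and Spencer~\cite{DS02} showed that encrypting one bit does not require
extraction. Dodis, Pietrzak, and Przydatek~\cite{DPP06} showed that sharing one
bit between two parties does not require one-bit encryption.
Theorem~\ref{thm:main}(3) gives the latter separation, with an unspecified
constant, for every access structure and for secrets whose length is linear in
the key length.

Distribution designs for thresholds were defined by Stinson and
Wei~\cite{SW18}, and the method of bundling shares goes back to Ito, Saito, and
Nishizeki~\cite{ISN87}. The criteria for the existence of designs behind items~2
and~3 of Corollary~\ref{cor:thresholds} are in~\cite{ACOR22}; see
also~\cite{Chu24}. What we add is that they govern all reductions.

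Two ideas come from~\cite{Agg26}: exchanging keys that differ by dummy shares,
and choosing each exchange according to the sign of a test.
Lemmas~\ref{lem:gadget} and~\ref{lem:balanced} generalize them. The
two-out-of-two class of that paper cannot itself give our separations
(Remark~\ref{rem:three}). Our underlying scheme is a labelled form of additive
sharing within each minimal authorized set. Its analysis uses the
Cauchy--Schwarz argument of Babai, Nisan, and Szegedy~\cite{BNS92}, whose
relevance to leakage from secret sharing was shown in~\cite{KMS19}.
Section~\ref{sec:rigid} is in the spirit of the junta theorem of~\cite{FKN02}
and of self-correction~\cite{BLR93}, although it uses neither result.

\paragraph{Organization.}
After the definitions in Section~\ref{sec:model}, we build the classes in
Section~\ref{sec:construction}. Section~\ref{sec:rigid} analyzes an arbitrary
weak scheme, and Section~\ref{sec:design} derives a design from it.
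Section~\ref{sec:cor} proves the corollaries.

\section{Definitions}\label{sec:model}
For a tuple $y$ indexed by $[n]$ and $E\subseteq[n]$, we write $y_E$ for its
restriction to $E$ and $y_{-E}$ for its restriction to the complement. The
point mass at $y$ is $\delta_y$. A \emph{source class} is a set of
distributions on a finite key set $\K$. It is convenient to treat sharing and
encryption together.

\begin{definition}[Specifications and designs]\label{def:spec}
A \emph{specification} on $[n]$ is a pair $\Gamma=(\Delta,\A)$. The family
$\Delta$ of \emph{private} sets is closed under subsets and contains all
singletons. The family $\A$ of \emph{authorized} sets is closed under
supersets, contains $[n]$, and does not contain $\emptyset$. We call $\Gamma$ a
\emph{partial access structure} if $\Delta\cap\A=\emptyset$, and an
\emph{access structure} if in addition every set is private or authorized. The
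\emph{width} of $\Gamma$ is the least $w$ such that every minimal authorized
set is a union of at most $w$ private sets.

A \emph{distribution design} from $\Gamma$ to a specification
$\Gamma'=(\Delta',\A')$ on $[n']$ consists of sets
$D_1,\dots,D_{n'}\subseteq[n]$ such that $\bigcup_{j\in J}D_j$ lies in $\Delta$
for all $J\in\Delta'$ and lies in $\A$ for all $J\in\A'$. We write
$\Gamma\to\Gamma'$ if there is one.
\end{definition}

Excluding authorized singletons from access structures loses nothing, since
such a party can be handed the secret. Every access structure has width two,
because the proper subsets of a minimal authorized set are private.

\begin{definition}[Perfect schemes]
A map $\Shr=(\Shr_1,\dots,\Shr_n)$ on $\M\times\K$ is a \emph{perfect scheme}
for a partial access structure $\Gamma$ and a class $\Sour$ if:
\begin{itemize}
\item for every $A\in\A$ there is a map $\Rec_A$ with $\Rec_A(\Shr_A(m,k))=m$
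for all $m$ and $k$;
\item for every $E\in\Delta$ and $P\in\Sour$, the distribution of
$\Shr_E(m,K)$, $K\sim P$, is the same for all $m$.
\end{itemize}
If such a scheme exists with $|\M|=2^b$, then $\Sour$ \emph{supports} $\Gamma$
for $b$-bit secrets.
\end{definition}

\begin{definition}[Weak schemes]\label{def:weak}
Let $\Gamma'=(\Delta',\A')$ be a specification. Let
$\Shr'=(\Shr'_1,\dots,\Shr'_{n'})$ be a map on $\{0,1\}\times\K$ whose
components are bit strings of some fixed lengths. It is an
\emph{$\varepsilon$-weak scheme} for $\Gamma'$ and $\Sour$ if, for every
$P\in\Sour$ and $K\sim P$:
\begin{itemize}
\item $\Pr[\Shr'_A(0,K)=\Shr'_A(1,K)]\le2\varepsilon$ for every $A\in\A'$;
\item $\bigl|\Pr[\varphi(\Shr'_J(0,K))=1]-\Pr[\varphi(\Shr'_J(1,K))=1]\bigr|
\le\varepsilon$ for every $J\in\Delta'$ and every parity function $\varphi$.
\end{itemize}
\end{definition}

There is no bound on the share lengths or on the complexity of $\Shr'$. Let
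$\mathsf{Enc}$ be the specification on one party in which $\{1\}$ is both
private and authorized. An encryption scheme for one bit, with decryption error
and distinguishing advantage at most $\varepsilon$, is an $\varepsilon$-weak
scheme for $\mathsf{Enc}$. If $\Ext(K)$ is within statistical distance
$\varepsilon$ of a uniform bit on every source, then
$(\beta,k)\mapsto\beta\oplus\Ext(k)$ is a $2\varepsilon$-weak scheme for
$\mathsf{Enc}$.

\section{The construction}\label{sec:construction}
Fix a partial access structure $\Gamma=(\Delta,\A)$ on $[n]$ and an integer
$w\ge3$. Let $\A_0$ be the family of minimal authorized sets, and put
\[
 s=4w,\qquad L=s\cdot3^n,\qquad \kappa=2^n(L+1).
\]
Let $b\ge2$, $B=2^b$ and $V=\F_{2^b}$. The message set is $V$. We order it by
reading its elements as $b$-bit integers, and \emph{intervals} refer to this
order.

A share is a pair $(x,p)$. The \emph{label} $x$ lies in $\Lambda=V^\kappa$, and
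$p$ lies in the space $\Poly$ of formal polynomials over $V$ in $n(\kappa+1)$
variables of total degree less than $L$. Let $X=(\Lambda\times\Poly)^n$. For
$y=(x_j,p_j)_{j\in[n]}\in X$ and $A\in\A_0$, let
$\langle A,x\rangle\in V^{n(\kappa+1)}$ be the vector whose $j$th block is
$(1,x_j)$ if $j\in A$ and is zero otherwise. Define
\begin{equation}\label{eq:rec}
 \Rec_A(y_A)=\sum_{j\in A}p_j(\langle A,x\rangle),\qquad
 Y_m=\{y\in X:\Rec_A(y_A)=m\text{ for all }A\in\A_0\}.
\end{equation}
A \emph{line} is a map $\ell:V\to X$ of the form
$\ell(m)=(x_j,p_j+mv_j)_{j\in[n]}$, with $p_j,v_j\in\Poly$, such that
$\ell(m)\in Y_m$ for all $m$. A \emph{key} is a map $k:V\to X$ for which $V$ can
be partitioned into at most $2s+1$ intervals, on each of which $k$ agrees with
a line. Let $\K_b$ be the set of keys. The scheme and the class are
\begin{equation}\label{eq:class}
\begin{gathered}
 \Shr(m,k)=k(m),\\
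 \Sour_b=\{P:\text{for all }E\in\Delta,\text{ the law of }K(m)_E,\ K\sim P,
 \text{ does not depend on }m\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:general}
The class $\Sour_b$ supports $\Gamma$ for $b$-bit secrets. If $\Gamma'$ is a
specification of width at most $w$ and there is no distribution design from
$\Gamma$ to $\Gamma'$, then there are $\varepsilon_0>0$ and $b_0$, depending
only on $\Gamma$, $\Gamma'$ and $w$, such that for $b\ge b_0$ there is no
$\varepsilon_0$-weak scheme for $\Gamma'$ and $\Sour_b$.
\end{theorem}

The first assertion holds by~\eqref{eq:rec} and~\eqref{eq:class}. The second
occupies us until the end of Section~\ref{sec:design}. We begin by showing that
$\Sour_b$ contains many sources.

\subsection{Grids and regular keys}
A \emph{grid} on a finite set $Z$ assigns a share $(x_{j,z},p_{j,z})$ to every
$j\in[n]$ and $z\in Z$. Each $a\in Z^n$ selects the tuple
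$y^a=(x_{j,a_j},p_{j,a_j})_j\in X$. A \emph{cell} is a pair $(A,\alpha)$ with
$A\in\A_0$ and $\alpha\in Z^A$. Its \emph{value} is $\Rec_A$ applied to the
shares indexed by $(j,\alpha_j)$, $j\in A$. The cells \emph{of} $a\in Z^n$ are
the cells $(A,a_A)$.

In a \emph{free grid} all shares are independent and uniform. Now let $\Cells$
be a set of at most $L$ cells, each with a target in $V$, and let
$|Z|\le|\Lambda|$. To sample the \emph{planted grid}, choose the labels
uniformly subject to the labels of each party being distinct. Then choose the
polynomials uniformly subject to every cell in $\Cells$ having its target as
its value.

\begin{lemma}[Planting]\label{lem:plant}
For every choice of labels that are distinct within each party, the linear map
from the polynomials to the values of the cells in $\Cells$ is onto
$V^{\Cells}$. In the planted grid, each $y^a$ is uniform on the set of tuples
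that meet the targets of those cells of $a$ that lie in $\Cells$.
\end{lemma}
\begin{proof}
Fix the labels. Distinct cells evaluate their polynomials at distinct points.
For each cell in $\Cells$, a product of at most $L-1$ affine functions equals
$1$ at its point and $0$ at the points of the other cells in $\Cells$. By adding
a multiple of this product to any one polynomial of the cell, we can change its
value arbitrarily and keep the values of the other cells in $\Cells$. This
proves the first assertion.

A cell that is not a cell of $a$ involves a polynomial outside $y^a$. Hence
every choice of the polynomials in $y^a$ that meets the targets of the cells of
$a$ extends to a solution of the whole system. A linear projection of the
uniform distribution on an affine space is uniform on its image. Here the image
has size $|\Poly|^nB^{-t}$, where $t$ is the number of cells of $a$ in $\Cells$,
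whatever the labels are. Since the labels of $y^a$ are uniform on $\Lambda^n$,
the second assertion follows.
\end{proof}

We note two consequences. First, every $y=(x_j,p_j)_j\in Y_m$ lies on a line.
Indeed, the case $|Z|=1$ gives $(x_j,v_j)_j\in Y_1$, and
$m'\mapsto(x_j,p_j+(m'-m)v_j)_j$ is a line. Second,
\begin{equation}\label{eq:uniform}
 \text{if $y$ is uniform on $Y_m$ and $E\in\Delta$, then $y_E$ is uniform on
 $(\Lambda\times\Poly)^E$.}
\end{equation}
To see this, take $Z=\{0,1\}$ and plant the cells of $0^n$ with target $m$. The
point $a$ that is $0$ on $E$ and $1$ elsewhere has none of these cells, because
$E$ contains no authorized set. So $y^a$ is uniform on $X$, and it agrees with
$y^{0^n}$ on $E$.

Call a random key $K$ \emph{regular} if $K(m)$ is uniform on $Y_m$ for every
$m$. By~\eqref{eq:uniform}, the law of a regular key belongs to $\Sour_b$.

\subsection{The dummy gadget}
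For signed measures $\nu,\nu'$ on $X$, write $\nu\equiv\nu'$ if they have the
same marginal on every $E\in\Delta$. Define integers $c_E$, $E\in\Delta$, by
downward recursion from
\[
 \sum_{E\in\Delta:\ E\supseteq I}c_E=1\qquad(I\in\Delta).
\]
In particular $\sum_Ec_E=1$. For all $u,z\in X$,
\begin{equation}\label{eq:hybrid}
 \sum_{E\in\Delta}c_E\,\delta_{(u_E,z_{-E})}\equiv\delta_u.
\end{equation}
Indeed, fix $E'\in\Delta$. The marginal of the left side on $E'$ is
$\sum_{I\subseteq E'}\gamma_I\delta_{(u_I,z_{E'\setminus I})}$, where $\gamma_I$
is the sum of the $c_E$ with $E\cap E'=I$. For every $I\subseteq E'$ we have
$\sum_{I\subseteq I'\subseteq E'}\gamma_{I'}=1$. So $\gamma_{E'}=1$, and all
other $\gamma_I$ vanish by downward induction.

\begin{lemma}[Dummy gadget]\label{lem:gadget}
There is a random tuple $(u,(\ell_E)_{E\in\Delta})$ in which $u$ is uniform on
$X$, each $\ell_E$ is a regular random line, and always
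\[
 \sum_{E\in\Delta}c_E\,\delta_{\ell_E(m)}\equiv\delta_u
 \qquad\text{for every }m\in V.
\]
\end{lemma}
\begin{proof}
Take $Z=\{0,1\}$ and let $\Cells$ consist of all cells $(A,\alpha)$ with
$\alpha$ not identically zero. There are at most $3^n$ of them. Sample the
planted grid with all targets $0$. As a function of its labels, choose
polynomials $v_{j,z}$ that give every cell in $\Cells$ the value $1$ and satisfy
$v_{j,0}=0$ for all $j$. The first paragraph of the proof of
Lemma~\ref{lem:plant} provides them, since each cell in $\Cells$ involves an
index $(j,1)$.

For each $m$, the grid with polynomials $p_{j,z}+mv_{j,z}$ is distributed as the
planted grid with all targets $m$. Let $u$ and $z(m)$ be its tuples at $0^n$ and
$1^n$. The tuple $u$ does not depend on $m$, and it is uniform on $X$ by
Lemma~\ref{lem:plant}. Put $\ell_E(m)=(u_E,z(m)_{-E})$. As $E$ contains no
authorized set, all cells of the corresponding point lie in $\Cells$. So
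$\ell_E$ is a line and $\ell_E(m)$ is uniform on $Y_m$. The identity
is~\eqref{eq:hybrid}.
\end{proof}

Under $\ell_E$ the parties in $E$ receive dummies that do not depend on the
message. For two-out-of-two we have $c_{\{1\}}=c_{\{2\}}=1$ and
$c_\emptyset=-1$, which is the exchange of~\cite{Agg26}. We write $\Lines$ for
the law of $\ell_E$ when $E$ is chosen uniformly from $\Delta$, independently of
the gadget. A line with law $\Lines$ is regular.

\section{The structure of weak schemes}\label{sec:rigid}
Fix a specification $\Gamma'=(\Delta',\A')$ of width at most $w$. In this
section and the next we assume that $\varepsilon$-weak schemes $\Shr'$ for
$\Gamma'$ and $\Sour_b$ exist along a sequence with $b\to\infty$ and
$0<\varepsilon\to0$. To prove Theorem~\ref{thm:general} we must deduce that
$\Gamma\to\Gamma'$. The notation $o(1)$ refers to this sequence, and \emph{with
high probability} means with probability $1-o(1)$. All such bounds are uniform
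in the messages, intervals and random keys to which they are applied.

For a nonempty $J\in\Delta'$, let $\Sigma_J$ be the set of bit strings of the
length of $\Shr'_J$, and define
\[
 \mu_J(k)=\e_{\Shr'_J(0,k)}-\e_{\Shr'_J(1,k)}\in\Z^{\Sigma_J},
\]
where $\e_\sigma$ is a standard basis vector. A \emph{step} is a vector
$\e_\sigma-\e_\tau$; the zero vector is a step.

\begin{lemma}[Steps]\label{lem:steps}
\leavevmode
\begin{enumerate}
\item Let $W_1,\dots,W_r$ be independent, finitely supported random vectors
whose sum is always a step, and let $W_i'$ be an independent copy of $W_i$. Then
$\sum_i\Pr[W_i\ne W_i']\le2$.
\item If $v\ne0$ and there are five distinct steps $\rho$ for which $\rho-v$ is
a step, then $\|v\|_2^2=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two distinct values of $W_i$ differ by a difference of two steps. This is a
nonzero integer vector with coordinate sum zero, so its squared length is at
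least $2$. Hence
$\Ex\|W_i-\Ex W_i\|_2^2=\frac12\Ex\|W_i-W_i'\|_2^2\ge\Pr[W_i\ne W_i']$. These
variances add up to the variance of the sum, which is at most
$\Ex\|\sum_iW_i\|_2^2\le2$.

In item~2, $v$ is a difference of two steps, so $\|v\|_1\in\{2,4\}$. If
$\|v\|_1=4$, there is no cancellation in $v=\rho-(\rho-v)$, and so
$\rho=\e_\sigma-\e_\tau$ with $v_\sigma>0>v_\tau$. As $v$ has at most two
positive and two negative coordinates, this leaves at most four choices of
$\rho$. Therefore $\|v\|_1=2$, and $v$ is a nonzero step.
\end{proof}

For the rest of this section, fix $J$ and write $\mu=\mu_J$.

\subsection{Balanced combinations}
A formal integer combination $\sum_ia_i[k_i]$ of keys is \emph{balanced} if the
signed measures $\sum_ia_i\delta_{k_i(m)}$, $m\in V$, are all equivalent under
$\equiv$.

\begin{lemma}\label{lem:balanced}
Let $a_1,\dots,a_r$ be fixed integers, and let $K_1,\dots,K_r$ be regular keys,
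with any joint law, such that $\sum_ia_i[K_i]$ is always balanced. Then
\[
 \Pr\Bigl[\sum_ia_i\mu(K_i)\ne0\Bigr]\le2\varepsilon\sum_i|a_i|.
\]
\end{lemma}
\begin{proof}
Let $\psi=(-1)^\varphi$ for a uniformly random parity $\varphi$ on $\Sigma_J$.
For a nonzero integer vector $v$ we have
$\Ex_\psi\langle\psi,v\rangle^2=\|v\|_2^2\ge\|v\|_1$ and
$|\langle\psi,v\rangle|\le\|v\|_1$. Hence $\Ex_\psi|\langle\psi,v\rangle|\ge1$.
With $W=\sum_ia_i\mu(K_i)$, we can therefore fix $\psi$ such that
$\Ex|\langle\psi,W\rangle|\ge\Pr[W\ne0]$.

Let $\theta\in\{-1,0,1\}$ be the sign of $\langle\psi,W\rangle$, and define
nonnegative measures on $\K_b$ by
\[
 \nu_\pm=\Ex\sum_i\bigl(|a_i|\pm\theta a_i\bigr)\delta_{K_i}.
\]
For $E\in\Delta$, the image of $\nu_\pm$ under $k\mapsto k(m)_E$ does not depend
on $m$. This holds for the terms with $|a_i|$ by regularity, and for the sum of
the other terms by balance. So each of $\nu_+,\nu_-$ is a nonnegative multiple
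of a source in $\Sour_b$, and Definition~\ref{def:weak} gives
$|\int\langle\psi,\mu\rangle\,d\nu_\pm|\le2\varepsilon\,\nu_\pm(\K_b)$. The two
masses add up to $2\sum_i|a_i|$. Thus
\[
 2\,\Ex|\langle\psi,W\rangle|
 =\int\langle\psi,\mu\rangle\,d(\nu_+-\nu_-)\le4\varepsilon\sum_i|a_i|.
 \qedhere
\]
\end{proof}

\subsection{Four messages}
For an interval $I$, let $k[I\gets k']$ be the map that equals $k'$ on $I$ and
$k$ elsewhere. For $y\in Y_m$, let $k[m\gets y]$ be $k$ with its entry at $m$
replaced by $y$. Every map formed in this way below agrees with lines on at
most $2s+1$ intervals, and so is a key. Regularity concerns one message at a
time. It is therefore preserved by splicing along fixed intervals, however the
pieces are correlated.

Define the \emph{influence} of an interval by
\[
 \Inf(I)=\Pr\bigl[\mu(\ell[I\gets\ell'])\ne\mu(\ell)\bigr],\qquad
 \ell,\ell'\sim\Lines\text{ independent}.
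\]

\begin{lemma}\label{lem:four}
There is a set $M_J$ of four messages such that $\Inf(I)\le4\varepsilon^{1/5}$
for every interval $I$ disjoint from $M_J$.
\end{lemma}
\begin{proof}
Let $I_1,\dots,I_5$ be disjoint intervals. Sample
$\ell_0,\ell_1,\ell_1',\dots,\ell_5,\ell_5'$ independently from $\Lines$. For
$T\subseteq[5]$, let $K_T$ equal $\ell_i'$ on $I_i$ for $i\in T$, equal $\ell_i$
on $I_i$ for $i\notin T$, and equal $\ell_0$ elsewhere. The combination
\[
 [K_T]-[K_\emptyset]-\sum_{i\in T}
 \Bigl(\bigl[\ell_i[I_i\gets\ell_i']\bigr]-[\ell_i]\Bigr)
\]
gives the zero measure at every message, so it is balanced. Put
$v_i=\mu(\ell_i[I_i\gets\ell_i'])-\mu(\ell_i)$. By Lemma~\ref{lem:balanced},
except with probability $32\cdot24\varepsilon$,
\[
 \mu(K_T)=\mu(K_\emptyset)+\sum_{i\in T}v_i\qquad\text{for all }T\subseteq[5].
\]
When these identities hold, some $v_i$ is zero. Otherwise
Lemma~\ref{lem:steps}(1), applied to the constant $\mu(K_\emptyset)$ and to
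independent vectors uniform on $\{0,v_i\}$, would give $5/2\le2$. The $v_i$ are
independent, so $\prod_i\Inf(I_i)\le768\varepsilon$.

Call an interval heavy if its influence exceeds $4\varepsilon^{1/5}$. As
$4^5>768$, there are no five disjoint heavy intervals. Repeatedly take a
remaining heavy interval with the smallest right endpoint, put that endpoint in
$M_J$, and discard the intervals that contain it. The intervals taken are
disjoint, so this stops after at most four rounds. Add arbitrary messages if
$|M_J|<4$.
\end{proof}

\subsection{A local representation}
Let $M\subseteq V$ be fixed, with $|M|\le s$. An \emph{$M$-test key} is obtained
from a line with law $\Lines$ by replacing its entry at each $m\in M$ with a
random tuple that is uniform on $Y_m$. The joint law of the line and the new
entries is arbitrary. Test keys are regular, and a line with law $\Lines$ is
itself an $M$-test key.

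\begin{lemma}\label{lem:local}
There are a constant $C$, depending only on $\Gamma$, and jointly distributed
random functions $g_{J,m,E}:(\Lambda\times\Poly)^E\to\Z^{\Sigma_J}$, for
$m\in M_J$ and $E\in\Delta$, with the following properties. Put
$F_{J,m}(y)=\sum_{E\in\Delta}g_{J,m,E}(y_E)$.
\begin{enumerate}
\item Every value of every $g_{J,m,E}$ has $\ell_1$-norm at most $C$.
\item $\sum_{m\in M_J}F_{J,m}(y)=0$ for every $y\in X$.
\item If $M\supseteq M_J$ and $K$ is an $M$-test key independent of these
functions, then with high probability
\[
 \mu_J(K)=\sum_{m\in M_J}F_{J,m}(K(m)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Sample the following auxiliary objects independently: a line
$\ell_0\sim\Lines$; a uniform $z\in X$; and, for every $u\in X$, lines
$(\ell^u_E)_{E\in\Delta}$ from the gadget of Lemma~\ref{lem:gadget} conditioned
on its first component being $u$. Our functions will be determined by these
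objects, so in item~3 we may take $K$ independent of all of them.

\emph{Step 1: $\mu$ is a sum over four entries.}
For three of the messages $m\in M_J$, define
$h_m(y)=\mu(\ell_0[m\gets y])-\mu(\ell_0)$ on $Y_m$. For the fourth, define
$h_m(y)=\mu(\ell_0[m\gets y])$. Let $M\supseteq M_J$, and let $K$ be an $M$-test
key independent of $\ell_0$. Partition $V$ into the singletons of $M$ and at
most $s+1$ intervals disjoint from $M$. With $I$ ranging over the parts,
\[
 [K]-[\ell_0]-\sum_I\Bigl(\bigl[\ell_0[I\gets K]\bigr]-[\ell_0]\Bigr)
\]
gives the zero measure at every message. The restriction of $K$ to any one part
has the same law as the restriction of a line from $\Lines$. So if $I$ is
disjoint from $M_J$, then $\mu(\ell_0[I\gets K])=\mu(\ell_0)$ except with
probability $\Inf(I)=o(1)$. By Lemma~\ref{lem:balanced}, with high probability
\begin{equation}\label{eq:junta}
 \mu(K)=\sum_{m\in M_J}h_m(K(m)).
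\end{equation}
In particular this holds for $K\sim\Lines$. It then holds for each line
$\ell_E$ of a gadget independent of $\ell_0$, since conditioning on $E$
multiplies the failure probability by at most $|\Delta|$.

\emph{Step 2: extension from $Y_m$ to $X$.}
For $m\in M_J$ and $u\in X$, put
\[
 f_m(u)=\sum_{E\in\Delta}c_E\,h_m(\ell^u_E(m)).
\]
Suppose that $u$ is uniform on $X$ and independent of $\ell_0$ and the sampled
collection of gadgets. Then $(\ell^u_E)_E$ is distributed as in
Lemma~\ref{lem:gadget} and is independent of $\ell_0$. The combination
$\sum_Ec_E[\ell^u_E]$ is balanced. By~\eqref{eq:junta} and
Lemma~\ref{lem:balanced}, with high probability
\begin{equation}\label{eq:cancel}
 \sum_{m\in M_J}f_m(u)=\sum_{E\in\Delta}c_E\,\mu(\ell^u_E)=0.
\end{equation}

\emph{Step 3: decomposition over private sets.}
Fix $m\in M_J$, and let $y$ be uniform on $Y_m$ and independent of the auxiliary
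objects. Put $u(E)=(y_E,z_{-E})$. By~\eqref{eq:uniform}, each $u(E)$ satisfies
the assumption on $u$ in Step~2. In particular, the tuple
$y_{E,E'}=\ell^{u(E)}_{E'}(m)$ is uniform on $Y_m$. By~\eqref{eq:hybrid} and
Lemma~\ref{lem:gadget},
\[
 \delta_y\equiv\sum_Ec_E\,\delta_{u(E)}\equiv
 \sum_{E,E'}c_Ec_{E'}\,\delta_{y_{E,E'}}.
\]
Consider the combination of regular keys
\[
 \bigl[\ell_0[m\gets y]\bigr]-\sum_{E,E'}c_Ec_{E'}
 \bigl[\ell_0[m\gets y_{E,E'}]\bigr].
\]
Its measure at $m$ is equivalent to zero. Its measure at every other message is
zero, because $\sum_{E,E'}c_Ec_{E'}=1$. So it is balanced. Since $h_m$ differs
from $\mu(\ell_0[m\gets\cdot\,])$ by a constant, Lemma~\ref{lem:balanced} gives,
with high probability,
\begin{equation}\label{eq:decompose}
 h_m(y)=\sum_{E\in\Delta}c_E\,f_m(y_E,z_{-E}).
\end{equation}

Finally, for arbitrary $y_E\in(\Lambda\times\Poly)^E$ define
\[
 g_{J,m,E}(y_E)=
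 \begin{cases}
 c_E\,f_m(y_E,z_{-E})&\text{if }\sum_{m'\in M_J}f_{m'}(y_E,z_{-E})=0,\\
 0&\text{otherwise.}
 \end{cases}
\]
Item~1 holds with $C=4(\sum_E|c_E|)^2$. Item~2 holds because
$\sum_mg_{J,m,E}=0$ for each $E$. For item~3, take $y=K(m)$. By~\eqref{eq:cancel},
with high probability the first case of the definition applies for every $m$
and $E$. Now combine~\eqref{eq:junta} and~\eqref{eq:decompose}.
\end{proof}

\section{Recovering the design}\label{sec:design}
We keep the assumptions of Section~\ref{sec:rigid}. From now on $J,J_1,J_2,\dots$
denote nonempty members of $\Delta'$. Let $M^*=\bigcup_JM_J$, so that
$|M^*|\le4|\Delta'|$. Let $N$ be a constant, to be chosen in terms of $n$ and
$|\Delta'|$.

\subsection{Removing the reconstruction constraints}
A \emph{placement} of $M\subseteq V$ is a tuple $\ba=(a^m)_{m\in M}$ of points
in $[N]^n$ such that, for $m\ne m'$, the set of coordinates on which $a^m$ and
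$a^{m'}$ agree is not authorized. Points of a placement that belong to different
messages have no cell in common. If $|M|\le s$, we can therefore plant all cells
of $a^m$ with target $m$, for every $m\in M$; there are at most $s2^n\le L$ such
cells. We call the result the \emph{$\ba$-planted grid} on $[N]$. By
Lemma~\ref{lem:plant}, its tuple $y^{a^m}$ is uniform on $Y_m$.

A \emph{cylinder event} is an intersection $\bigcap_{E\in\Delta}\Phi_E$, where
the event $\Phi_E$ depends only on the grid shares of the parties in $E$.

\begin{lemma}\label{lem:cylinder}
Let $\ba$ be a placement of at most $s$ messages. The probabilities of a
cylinder event in the free grid and in the $\ba$-planted grid differ by $o(1)$,
uniformly in the event.
\end{lemma}
\begin{proof}
Work in the free grid. Let $\Phi$ be a cylinder event and $\Cells$ the set of
planted cells. For $c\in\Cells$ let $R_c$ be the value of $c$ minus its target,
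and let $T$ be the event that all $R_c$ vanish. With a nontrivial additive
character $\chi:V\to\{\pm1\}$,
\begin{equation}\label{eq:fourier}
 B^{|\Cells|}\Pr[\Phi\cap T]=\sum_{\gamma\in V^{\Cells}}
 \Ex\Bigl[\mathbf 1_\Phi\prod_{c\in\Cells}\chi(\gamma_cR_c)\Bigr].
\end{equation}
The term $\gamma=0$ is $\Pr[\Phi]$. For any other $\gamma$, choose a cell
$c=(A,\alpha)$ with $\gamma_c\ne0$, and fix all shares except the $r=|A|$ shares
of $c$. Each $\Phi_E$ ignores one of these $r$ shares, because
$A\not\subseteq E$. So does each other cell, because no member of $\A_0$
properly contains $A$. Applying Cauchy--Schwarz once for each of the $r$ shares,
as in~\cite{BNS92}, removes these bounded factors. It bounds the $2^r$th power
of the conditional expectation by
\[
 \Ex\prod_{\omega\in\{0,1\}^A}\chi\bigl(\gamma_cR_c(\xi^\omega)\bigr).
\]
Here $\xi_j^0,\xi_j^1$, $j\in A$, are independent uniform shares, and
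$\xi^\omega=(\xi_j^{\omega_j})_{j\in A}$. Condition on their labels. If the two
labels of each party differ, then the $2^r\le L$ values $R_c(\xi^\omega)$ are
independent and uniform by Lemma~\ref{lem:plant}, and the product has mean zero.
So the last display is at most $nB^{-\kappa}$, and each term
of~\eqref{eq:fourier} with $\gamma\ne0$ has absolute value at most
$nB^{-\kappa/2^n}=nB^{-L-1}$. Hence
\begin{equation}\label{eq:disc}
 \bigl|B^{|\Cells|}\Pr[\Phi\cap T]-\Pr[\Phi]\bigr|\le n/B.
\end{equation}

Let $\Psi$ be the event that the labels of each party are distinct. It has
probability $1-o(1)$. Both $\Psi$ and $\Phi\cap\Psi$ are cylinder events, since
singletons are private. By Lemma~\ref{lem:plant}, $T$ has the same conditional
probability for every choice of labels in $\Psi$. So the planted grid is the
free grid conditioned on $\Psi\cap T$. By~\eqref{eq:disc}, it gives $\Phi$ the
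probability $(\Pr[\Phi\cap\Psi]+o(1))/(\Pr[\Psi]+o(1))=\Pr[\Phi]+o(1)$.
\end{proof}

We can now replace the approximate scheme by an exact object on a grid of
constant size.

\begin{lemma}\label{lem:exact}
Far enough along the sequence, there are functions
$H_{J,m}:[N]^n\to\Z^{\Sigma_J}$, $m\in M^*$, which are zero for $m\notin M_J$
and satisfy the following.
\begin{itemize}
\item[(H1)] Each $H_{J,m}(a)$ is a sum over $E\in\Delta$ of functions of $a_E$,
and $\sum_mH_{J,m}(a)=0$ for all $a$.
\end{itemize}
Moreover, for every placement $\ba$ of $M^*$, the vectors
$G_J(\ba)=\sum_mH_{J,m}(a^m)$ satisfy:
\begin{itemize}
\item[(H2)] $G_J(\ba)$ is a step;
\item[(H3)] if $J_1\cup J_2\in\Delta'$, then $G_{J_1\cup J_2}(\ba)=0$ if and
only if $G_{J_1}(\ba)=0$ and $G_{J_2}(\ba)=0$;
\item[(H4)] if $J_1\cup\dots\cup J_w\in\A'$, then $G_{J_i}(\ba)\ne0$ for some
$i$.
\end{itemize}
\end{lemma}
\begin{proof}
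Sample the functions of Lemma~\ref{lem:local} for every $J$, and independently a
free grid on $[N]$. Put $H_{J,m}(a)=F_{J,m}(y^a)$ for $m\in M_J$. Then (H1)
always holds. There are boundedly many instances of (H2)--(H4), so it suffices
to show that each holds with high probability.

Fix one instance. It involves at most $w$ sets $J$, because $w\ge3$. Let $M$ be
the union of their sets $M_J$, so that $|M|\le s$, and restrict $\ba$ to $M$.
Suppose first that we use the $\ba$-planted grid in place of the free one. Take
an independent line from $\Lines$ and replace its entry at each $m\in M$ by
$y^{a^m}$. This gives an $M$-test key $K$. By Lemma~\ref{lem:local}, with high
probability $G_J(\ba)=\mu_J(K)$ for all the sets $J$ involved. The vectors
$\mu_J(K)$ always satisfy (H2) and (H3). They satisfy (H4) except with
probability $2\varepsilon$, because the law of $K$ is in $\Sour_b$. So the
instance holds with high probability in the planted grid.

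To compare the two grids, fix the functions $g_{J,m,E}$. The instance depends
only on the \emph{type} of each $G_J(\ba)$ involved: zero, a nonzero step, or
neither. Let $Q$ be a constant. Choose independent uniformly random maps
$\pi_J:\Sigma_J\to[Q]$, and extend them linearly to maps
$\Z^{\Sigma_J}\to\Z^Q$. If $\pi_J$ is injective on the support of $G_J(\ba)$,
then it preserves the type. That support has size at most $C'=4|\Delta|C$. So,
for either grid, all the types are preserved except with probability
$w(C')^2/Q$.

Now fix the maps $\pi_J$ as well. The vectors $\pi_J(G_J(\ba))$ are determined
by the at most $4w|\Delta|$ vectors $\pi_J\bigl(g_{J,m,E}(y^{a^m}_E)\bigr)$.
Each of these has at most $(2C+1)^Q$ possible values, and prescribing all their
values is a cylinder event. By Lemma~\ref{lem:cylinder}, their joint laws in the
two grids are at distance $o(1)$, uniformly in everything that we have fixed.
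The probabilities of the instance in the two grids thus differ by at most
$2w(C')^2/Q+o(1)$. Since $Q$ is arbitrary, they differ by $o(1)$.
\end{proof}

\subsection{The canonical subgrid}
We use the product form of the canonical Ramsey theorem.

\begin{theorem}[Rado~\cite{Rad54}]\label{thm:rado}
For all $n$ and $h$ there is $N$ such that, for every function $f$ on $[N]^n$
with any range, there are sets $Z_1,\dots,Z_n\subseteq[N]$ of size $h$ and a set
$I\subseteq[n]$ with
\[
 f(a)=f(a')\iff a_I=a'_I\qquad
 \text{for all }a,a'\in Z_1\times\dots\times Z_n.
\]
\end{theorem}

This also follows from the Erd\H os--Rado theorem~\cite{ER50}: apply it to
increasing $n$-tuples, and cut the resulting set into $n$ consecutive blocks.

The conclusion is inherited by smaller products, and at most $4|\Delta'|$ of the
functions $H_{J,m}$ are nonzero. We choose $N$ large enough to apply
Theorem~\ref{thm:rado} to them in turn and retain sides of size $20|\Delta'|$.
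We obtain a product $\Omega=Z_1\times\dots\times Z_n$ and sets
$I_{J,m}\subseteq[n]$ such that, on $\Omega$, two points have the same value of
$H_{J,m}$ exactly when they agree on $I_{J,m}$.

For every $E\subseteq[n]$ that is not authorized, fix a placement $\ba(E)$ of
$M^*$ inside $\Omega$ whose points all agree on $E$ and pairwise differ in every
other coordinate.

\begin{lemma}\label{lem:follow}
For every $J$ there is a set $D_J\in\Delta$ such that, for every $E\notin\A$,
\[
 G_J(\ba(E))=0\iff D_J\subseteq E.
\]
\end{lemma}
\begin{proof}
We omit $J$ from the notation. In each $Z_j$ choose $|M^*|$ disjoint sets of
size five. They give products $\Omega^m\subseteq\Omega$, $m\in M^*$, that are
disjoint in every coordinate. Every choice of points $a^m\in\Omega^m$ is a
placement.

Call $m$ \emph{active} if $I_m\ne\emptyset$. For inactive $m$, the function
$H_m$ is constant on $\Omega$. For active $m$ and uniform $a^m\in\Omega^m$, the
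vector $H_m(a^m)$ is uniform on at least five values. By (H2) and
Lemma~\ref{lem:steps}(1), at most two messages are active, since
$3\cdot\frac45>2$. Exactly one is impossible, because $\sum_mH_m=0$. If none is
active, then $G$ vanishes on all placements inside $\Omega$, and we take
$D_J=\emptyset$.

Suppose that $m_0$ and $m_1$ are the active messages. Write $H=H_{m_0}$ and
$D_J=I_{m_0}$. For a placement $\ba$ inside $\Omega$, subtracting
$\sum_mH_m(a^{m_1})=0$ from $G(\ba)$ gives
\begin{equation}\label{eq:two}
 G(\ba)=H(a^{m_0})-H(a^{m_1}).
\end{equation}
This vanishes exactly when $a^{m_0}$ and $a^{m_1}$ agree on $D_J$, which proves
the equivalence.

It remains to show that $D_J\in\Delta$. Let $v\ne v'$ be values of $H$ on
$\Omega^{m_0}$. There are at least five values $v''$ of $H$ on $\Omega^{m_1}$,
and for each of them $v-v''$ and $v'-v''$ are steps, by~\eqref{eq:two} and (H2).
Lemma~\ref{lem:steps}(2) gives $\|v-v'\|_2^2=2$. So the distinct values of $H$
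on $\Omega^{m_0}$ are pairwise equidistant. They are therefore affinely
independent: their differences from one of them have the nonsingular Gram matrix
with $2$ on the diagonal and $1$ elsewhere.

Assume that $D_J\notin\Delta$. Inside $\Omega^{m_0}$ take a cube with two values
in each coordinate of $D_J$ and one value in every other coordinate. Every
$E\in\Delta$ misses a coordinate of $D_J$. By (H1), the alternating sum of $H$
over the cube is zero. But $H$ is injective on the cube and the signs add up to
zero, so this is an affine dependence among distinct values, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If no $\varepsilon_0$ and $b_0$ as in the theorem exist, then there is a
sequence of weak schemes as assumed in Section~\ref{sec:rigid}. We show that the
sets $D_j=D_{\{j\}}$ of Lemma~\ref{lem:follow} then form a design, contrary to
the hypothesis.

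Let $J=J_1\cup J_2\in\Delta'$. By (H3) and Lemma~\ref{lem:follow}, a set
$E\notin\A$ contains $D_J$ if and only if it contains $D_{J_1}\cup D_{J_2}$. The
set $D_J$ is private, hence not authorized, and taking $E=D_J$ gives
$D_{J_1}\cup D_{J_2}\subseteq D_J$. So this union is private too, and taking it
as $E$ gives equality. By induction,
\[
 \bigcup_{j\in J}D_j=D_J\in\Delta\qquad\text{for every nonempty }J\in\Delta'.
\]

Next let $A$ be a minimal member of $\A'$. Write $A=J_1\cup\dots\cup J_w$ with
nonempty private sets, repeating sets if necessary, and put
$E=\bigcup_{j\in A}D_j=\bigcup_iD_{J_i}$. If $E\notin\A$, then
Lemma~\ref{lem:follow} gives $G_{J_i}(\ba(E))=0$ for every $i$, contrary to
(H4). So $E\in\A$. As $\A$ is closed under supersets, the same holds for all
$A\in\A'$. Hence $\Gamma\to\Gamma'$.
\end{proof}

\subsection{Key length and running time}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
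Use the classes of Theorem~\ref{thm:general} with $w=3$. A share, and also a
line, consists of $O_\Gamma(1)$ field elements. A key is described by at most
$25$ lines and the endpoints of their intervals. Fixing one such description for
each key identifies $\K_b$ with a set of $O_\Gamma(b)$-bit strings. To share
$m$, the dealer finds its interval and evaluates the line there. An authorized
set evaluates~\eqref{eq:rec} on one of its minimal authorized subsets. Both
tasks take $O_\Gamma(1)$ operations.

For item~1, give new party $j$ the old shares indexed by $D_j$. Item~2 is
Theorem~\ref{thm:general}, as access structures have width two. For item~3,
$\mathsf{Enc}$ has width one, and a design from $\Gamma$ to $\mathsf{Enc}$ would
require a set that is both private and authorized in $\Gamma$. So
Theorem~\ref{thm:general} applies, and by the observations after
Definition~\ref{def:weak} we may take $\varepsilon_1=\varepsilon_0/2$.
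\end{proof}

The argument for item~1 works for every source class. Together with item~2 it
shows that, for access structures, $\Gamma$ implies $\Gamma'$ if and only if
$\Gamma\to\Gamma'$. Theorem~\ref{thm:general} gives the same equivalence for
partial access structures, such as ramp structures, on choosing $w$ at least
the width of $\Gamma'$.

\section{Thresholds and finite families}\label{sec:cor}
\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
It suffices to decide when designs exist. The arguments are standard
(see~\cite{ISN87,ACOR22}), and we include them for completeness.

For item~1, if $r\le t$ we partition $t$ old shares into $r$ nonempty sets.
Conversely, in any design to $r$-out-of-$r$ each $D_j$ has an element that lies
in no other set, since the union of the other sets is private. Thus $r-1$ of
the sets cover at least $r-1$ old shares, and $r-1\le t-1$.

For item~2, any $r$ distinct subsets of $[n]$ of size $t-1$ form a design.
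Conversely, enlarge each set of a design to size $t-1$. The enlarged sets are
distinct, because any two of them cover at least $t$ elements.

For item~3, if $r\ge\binom n{t-1}$ we map the $r$ old shares onto the
coalitions of $t-1$ new parties, and give each old share to everyone outside
its coalition. Conversely, in a design every coalition of size $t-1$ misses an
old share. Two such coalitions cannot miss the same share, as their union is
authorized.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
Place $\Gamma_1,\dots,\Gamma_h$ on disjoint blocks of parties. Define a partial
access structure $\Gamma$ on their union: a set is private if it is a private
set of some $\Gamma_i$, and authorized if it contains an authorized set of some
$\Gamma_i$. The classes of Theorem~\ref{thm:general}, with $w=3$, support
$\Gamma$ and hence every $\Gamma_i$.

Consider a design from $\Gamma$ to an access structure $\Gamma'$. Each $D_j$ is
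private, so it lies within one block. If two nonempty sets $D_j,D_{j'}$ lay in
different blocks, their union would be neither private nor authorized. This is
impossible, since $\{j,j'\}$ is one or the other in $\Gamma'$. So the design
uses one block, and $\Gamma_i\to\Gamma'$ for some $i$. In all other cases
Theorem~\ref{thm:general} applies. Finally, the proof of item~1 above shows that
a design to $r$-out-of-$r$ needs at least $r$ old parties.
\end{proof}

\begin{remark}[The class of~\cite{Agg26}]\label{rem:three}
Non-extractability alone does not give these separations. The two-out-of-two
class of~\cite{Agg26} has keys $L_i,R_i,C_i$ for $i\in V$. Each source is uniform
on a set that contains, for each $i$, either $C_i$ or both $L_i$ and $R_i$.

This class encrypts one bit perfectly. Fix a balanced map $i\mapsto t_i\in\Z_4$,
and let the ciphertexts of $0$ and $1$ be $(t_i,t_i+1)$ under $L_i$,
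$(t_i+1,t_i+2)$ under $R_i$, and $(t_i,t_i+2)$ under $C_i$. Either choice at
index $i$ contributes $\e_{t_i}-\e_{t_i+2}$ to the sum of $\mu$, and these
vectors add up to zero.

It also supports two-out-of-three sharing of a bit $\beta$. Keep the two old
shares, and give a third party $(i,\beta)$ under $L_i$, $(i,1-\beta)$ under
$R_i$, and $(i,\bot)$ under $C_i$. The law of this share does not depend on
$\beta$. Either old party can tell $L_i$ from $R_i$ by whether it holds a dummy,
and under $C_i$ its share and the index $i$ determine $\beta$.
\end{remark}

\end{document}
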